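# Extremal Quantile Treatment Effects Can Be Estimated Faster than Extreme Quantiles, but Not by Differencing Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile treatment effects (QTEs) beyond the range of the data are usually estimated by extrapolating each treatment arm and subtracting. Recent work has made this construction invariant under a common location shift. The sign of a QTE, however, is invariant under every common increasing transformation. We use this larger invariance in two steps. First, we extrapolate the contrast between the arms from propensity-weighted ranks. This gives honest confidence bands for the tail risk ratio and a test for the sign of the extremal QTE, with no assumption on the marginal tails. The test attains the sharp asymptotic power bound. Second, we construct a location-invariant estimator of the extremal QTE for heavy-tailed outcomes, which is minimax rate optimal simultaneously over effect sizes. When the contrast is more regular than the marginal tails and the effect is small relative to the quantiles, it converges polynomially faster than any estimator of either quantile. Data-driven thresholds cost at most a logarithmic factor. Finally, we prove that no difference of two separately computed estimators attains these rates.

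## 1 Introduction

A flood defence or an insurance rule is often judged by its effect on outcomes more extreme than any on record. Let $D\in\{0,1\}$ be the treatment, $Y(0),Y(1)$ the potential outcomes, and $q_0,q_1$ their quantile functions. We observe $n$ independent copies of $(X,D,Y)$, where $X$ is a covariate and $Y=Y(D)$. The *extremal QTE* is
$$\Delta=q_1(1-\tau_n)-q_0(1-\tau_n),\qquad \tau_n=O(1/n).$$

Firpo [10] estimated QTEs at fixed levels by inverse propensity weighting, and Zhang [21] let the level move into the tail. Deuber et al. [7] went beyond the data with a causal Hill estimator, and Miao et al. [16] allowed general extreme value indices. Yu et al. [20] observed that $\Delta$ is unchanged by a common shift of the potential outcomes, whereas the estimator of [7] is not. They restored the invariance at a slower rate of convergence. They asked for more precise invariant estimators and for a theory of threshold choice.

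With deterministic thresholds, all of these estimators are *separable*. They have the form $\widehat Q_1-\widehat Q_0$, where $\widehat Q_j$ uses only the covariates, the treatments and the outcomes of arm $j$. Their limit theorems inherit the rate of the individual extreme quantiles.

We start from the fact that the shift in [20] is common to both arms. Any common increasing transformation leaves the sign of $\Delta$ unchanged, although it can make both quantiles arbitrarily hard to extrapolate. So the difficulty of estimating the quantiles need not be the difficulty of estimating the effect.

We determine the difference. Let $\rho$ be the second-order exponent of the marginal tails, and let $\beta\ge\rho$ be that of the hazard ratio between the arms. Let $\delta$ bound the size of $\Delta$ relative to the quantiles, and put
$$\varepsilon_\lambda=n^{-\lambda/(1+2\lambda)}.$$
Omitting a common factor $\log n$, the errors relative to the quantiles are as follows.

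| Problem | Worst-case error | $\rho=\frac12,\ \beta=2,\ \delta=n^{-3/20}$ |
|---|---|---|
| Either quantile, any estimator | at least $\varepsilon_\rho$ | $n^{-10/40}$ |
| QTE, any separable estimator | at least $\delta^{1/(1+2\rho)}\varepsilon_\rho$ | $n^{-13/40}$ |
| QTE, minimax rate, attained here | $\varepsilon_\beta+\delta\varepsilon_\rho$ | $n^{-16/40}$ |

In this example, with extreme value index one, the limit theorem of [20] gives a rate slower than $n^{-1/6}$. Our estimator is exactly location invariant and does not need to know $\delta$. For the sign of $\Delta$ we obtain the sharp constant as well as the rate, and we need no assumption on the marginal tails.

Several ideas come from earlier work. One-sample minimax theory for tails is due to Hall and Welsh [12] and Drees [9], and Sasaki and Wang [17] give bias-aware intervals. Our test combines the kernel of Csörgő et al. [3] with the least favourable pair method of Donoho [8] and Armstrong and Kolesár [1]. Estimating hazard ratios from ranks goes back to Cox [2]. Rank-based comparisons of tails appear in [5] for trends, in [19] for records, and in [14] for ROC curves at shrinking exceedance probabilities. That a contrast can be easier to estimate than its components is known for conditional average effects [13]. To our knowledge, the minimax rate above, the barrier for separable estimators and the power bound under confounding are new.

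Section 2 states the assumptions. Section 3 develops rank-based inference, and Section 4 treats estimation of $\Delta$. Section 5 concludes, and Appendix A contains the proofs.

## 2 Preliminaries

### 2.1 Extreme Value Theory

Let $S_j$ be the survival function of $Y(j)$, assumed continuous. Write
$$\Lambda_j=-\log S_j,\qquad u_j(s)=q_j(1-e^{-s}),\qquad T=\log(1/\tau_n).$$
Fix constants $K\ge2$ and $M>0$.

**Definition 1 (Marginal condition of order $\rho>0$).** For $j=0,1$, the function $u_j$ is continuously differentiable on $[K,\infty)$, and for some $A_j\in\mathbb R$ and $\gamma_j\in[1/K,K]$,
$$|\log u_j'(s)-A_j-\gamma_js|\le Ke^{-\rho s},\qquad s\ge K.$$

This is a uniform version of the usual second-order condition [4], with extreme value index $\gamma_j$ and second-order parameter $-\rho$. It is invariant under changes of location and scale.

**Definition 2 (Contrast condition of order $\beta>0$).** There is a continuously differentiable $\psi$ on $[K,\infty)$, with $\psi(K)\le2K$ and $\psi(\infty)=\infty$, such that $\Lambda_1(y)=\psi(\Lambda_0(y))$ whenever $\Lambda_0(y)\ge K$. Moreover, for some $\theta\in[1/K,K]$,
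$$|\psi'(s)-\theta|\le Me^{-\beta s},\qquad s\ge K.$$

When densities exist, $\psi'(s)$ is the ratio of the two hazard rates at $u_0(s)$. We call $\theta$ the *tail hazard ratio*. The function $\psi$ is unchanged by a common continuous, strictly increasing transformation of the outcomes. Hence Definition 2 allows $Y(0)$ to have any continuous law, even one outside every domain of attraction.

**Remark 1.** Definition 2 holds, with suitable constants, in the following cases.

1. *The treatment changes a frequency.* Let $Y(j)$ be the largest of $1+N_j$ independent losses with any fixed continuous law, where $N_j\mid X$ is Poisson with bounded mean. Each $S_j$ is an analytic function of the survival function of one loss, with positive derivative at zero. So $\theta=1$ and $\beta=1$.
2. *The damage function is unknown.* Let $Y(j)=\phi(Z_j)$, where the $Z_j$ have exactly Pareto upper tails and $\phi$ is continuous and strictly increasing. Then every $\beta$ is admissible.
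3. *The tails are comparable.* Let Definition 1 hold with $\gamma_0=\gamma_1>\rho$. Then $u_j'/u_j=\gamma_j+O(e^{-\rho s})$, so $\beta=\rho$ is admissible.

### 2.2 Quantile Treatment Effect

The *tail risk ratio*, known in climate attribution as the probability ratio, is
$$\mathrm{RR}(\tau_n)=\mathbb P\{Y(1)>q_0(1-\tau_n)\}/\tau_n .$$
For large $n$ let $T^*$ solve $\psi(T^*)=T$. The definitions give
$$\log\mathrm{RR}(\tau_n)=T-\psi(T),\qquad \Delta=u_0(T^*)-u_0(T),\qquad \Delta>0\iff\psi(T)<T.\tag{1}$$

Write $\pi_j(x)=\mathbb P(D=j\mid X=x)$.

**Assumption 1.** $(Y(0),Y(1))\perp D\mid X$, and $\pi_0,\pi_1\ge c>0$.

**Assumption 2.** The estimators $\widehat\pi_j$ are computed from $(X_i,D_i)_{i\le n}$. For a deterministic $\eta_n=o(\varepsilon_\beta)$, the event
$$\Omega_n=\Big\{\max_{i,j}\big|\log\{\widehat\pi_j(X_i)/\pi_j(X_i)\}\big|\le\eta_n\Big\}$$
has probability at least $1-n^{-1/2}$.

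Assumption 2 covers randomized experiments and regular parametric models. The usual uniform rate $(\log n/n)^{s/(2s+d)}$ for an $s$-smooth propensity score in $d$ dimensions suffices when $s>\beta d$. We require no smoothness of the outcome law in $x$.

Let $\mathcal H(\beta)$ be the class of laws satisfying Definition 2 and Assumptions 1–2, with the same $c$ and $\eta_n$. Let $\mathcal P(\beta,\rho)$ be the subclass that also satisfies Definition 1. All our lower bounds hold for each fixed law of $(X,D)$, even when that law is known. Constants $C$ may change from line to line and depend only on the fixed parameters.

With $\widehat W_{ij}=\mathbf 1\{D_i=j\}/\widehat\pi_j(X_i)$, the weighted survival and quantile functions are
$$\widehat S_j(y)=\frac1n\sum_{i=1}^n\widehat W_{ij}\mathbf 1\{Y_i>y\},\qquad \widehat u_j(s)=\inf\{y:\widehat S_j(y)\le e^{-s}\}.$$

## 3 Causal Tail Hazard Ratio Estimator

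By (1), the risk ratio and the sign of $\Delta$ depend only on $\psi$. We therefore extrapolate $\psi$ directly.

### 3.1 Definition of the Rank Estimator

Put $\widehat\psi(s)=-\log\widehat S_1(\widehat u_0(s))$. Choose a threshold parameter $k$ and an integer $m\ge1$. Let $t=\log(n/k)$ and $t_l=t+l/m$ for $0\le l\le m^2$. Take weights
$$p_l\propto e^{-l/m}(1-e^{-\beta l/m}),\qquad 1\le l\le m^2,\qquad \sum_lp_l=1.$$
Set $p_0=p_{m^2+1}=0$ and $w_l=m(p_l-p_{l+1})$, so that $\sum_lw_l=0$. Define
$$\widehat\theta=\sum_{l=1}^{m^2}p_l\,m\{\widehat\psi(t_l)-\widehat\psi(t_{l-1})\}=\sum_{l=0}^{m^2}w_l\widehat\psi(t_l),\qquad \widetilde\psi(s)=\widehat\psi(t)+\widehat\theta\,(s-t).\tag{2}$$
The bias bound and the variance estimator are
$$B=M\sum_{l\ge1}p_le^{-\beta t_{l-1}},\qquad \widehat\sigma^2=\frac1{n^2}\sum_{i=1}^n\widehat R_i^2,$$
where
$$\widehat R_i=\sum_lw_l\mathbf 1\{Y_i>\widehat u_0(t_l)\}\big\{\widehat\theta\,\widehat W_{i0}e^{t_l}-\widehat W_{i1}e^{\widehat\psi(t_l)}\big\}.$$
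With $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$, the confidence limits for $\psi(s)$ are
$$\widetilde\psi^{\pm}(s)=\widetilde\psi(s)\pm(s-t)(B+z_{1-\alpha}\widehat\sigma).$$
If $n e^{-\widehat\psi(t+m)}<\log n$, there are too few treated exceedances, and we set $\widetilde\psi^\pm=\pm\infty$. The *rank test* rejects $H_0:\Delta\le0$ when $\widetilde\psi^+(T)<T$.

**Remark 2.** These statistics depend on the outcomes only through their pooled ranks. They are therefore exactly invariant under every common strictly increasing transformation.

### 3.2 Asymptotic Properties of the Rank Estimator

The limits are valid uniformly over the class and simultaneously at all extreme levels.

**Theorem 1.** Let $m$ be fixed and $k\asymp\varepsilon_\beta^{-2}$. Then
$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal H(\beta)}P\big\{\psi(s)\le\widetilde\psi^+(s)\text{ for all }s\ge\log(n/K)\big\}\ge1-\alpha,$$
and likewise for $\psi\ge\widetilde\psi^-$. In particular, for every $\tau_n\le K/n$, the rank test has asymptotic level $\alpha$ uniformly over $\mathcal H(\beta)$.

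To study power, fix $h>0$ and set
$$b=h\varepsilon_\beta,\qquad k=n\{b/(2M)\}^{1/\beta},\qquad L=T-t.$$
We say that a sequence $P_n\in\mathcal H(\beta)$ has *type* $(a,v_0,v_1)$ if $\theta\to1$, $t-\psi(t)\to a$, and
$$\mathbb E\{1/\pi_j(X)\mid Y(j)=y\}\to v_j\quad\text{uniformly in }y>u_0(t).$$
The numbers $v_j$ measure the cost of weighting in the tail. Values $a\ne0$ allow the quantile curves to cross beyond the data. Define $\mu>0$ by
$$\mu^2=\frac{2\beta^2}{(1+\beta)(1+2\beta)}\cdot\frac{h^{2+1/\beta}}{(2M)^{1/\beta}\,(v_0+e^{-a}v_1)}.$$

**Theorem 2.** Let $\tau_n\le K/n$.

(i) Along every sequence of type $(a,v_0,v_1)$ with $\liminf_n\log\mathrm{RR}(\tau_n)/(bL)\ge1$,
$$\liminf_{m\to\infty}\liminf_{n\to\infty}P_n(\text{the rank test rejects})\ge\Phi(\mu-z_{1-\alpha}).$$

(ii) Fix the law of $(X,D)$. Let $\kappa_0,\kappa_1$ be bounded positive functions with $\mathbb E\kappa_j(X)=1$. Let $v_j=\mathbb E\{\kappa_j(X)/\pi_j(X)\}$ and $|a|<2\beta K/(1+2\beta)$. There are sequences $P_n^-$ and $P_n^+$ of type $(a,v_0,v_1)$, with $\Delta=0$ under $P_n^-$ and $\log\mathrm{RR}(\tau_n)\sim bL$ under $P_n^+$, such that every test of asymptotic level $\alpha$ under $P_n^-$ satisfies
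$$\limsup_{n\to\infty}P_n^+(\text{reject})\le\Phi(\mu-z_{1-\alpha}).$$
For every $\rho<\beta$, both sequences eventually lie in $\mathcal P(\beta,\rho)$.

Thus full invariance costs no asymptotic minimax power. Nothing is gained by using the numerical outcomes, knowing the propensity score, or assuming Definition 1 with any $\rho<\beta$. The rank test does not need to know $(a,v_0,v_1)$.

## 4 Extremal Quantile Treatment Effect Estimator

The magnitude of $\Delta$ depends on the measurement scale. For extrapolating a quantile, the location and scale equivariance used in [20] cannot be enlarged.

**Proposition 1.** Suppose that $\widehat Q:\mathbb R^n\to\mathbb R$ satisfies $\widehat Q(\phi(y_1),\dots,\phi(y_n))=\phi(\widehat Q(y))$ for all increasing affine $\phi$, and for one non-affine increasing $C^1$-diffeomorphism $\phi$ of $\mathbb R$. Then $\widehat Q(y)\in\{y_1,\dots,y_n\}$ for every $y$.

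This is an elementary relative of maximality theorems for transformation groups [11]. It suggests using (1) as follows: estimate $T^*-T$ from ranks, and use a marginal extrapolation only to convert it into outcome units.

### 4.1 Definition of the Extremal QTE Estimator

Choose a second threshold parameter $k_0$ and put $r=\log(n/k_0)$. We use the Pickands-type difference extrapolation of [6], with weighted quantiles as in [20, 21]:
$$\widehat\gamma_j=\log\frac{\widehat u_j(r+2)-\widehat u_j(r+1)}{\widehat u_j(r+1)-\widehat u_j(r)},$$
$$\widetilde u_j(s)=\widehat u_j(r)+\{\widehat u_j(r+1)-\widehat u_j(r)\}\frac{e^{\widehat\gamma_j(s-r)}-1}{e^{\widehat\gamma_j}-1}.$$
Take $m=1$ in (2), and let $\widehat T^*$ solve $\widetilde\psi(\widehat T^*)=T$. Our estimator is
$$\widehat\Delta=\begin{cases}\widetilde u_0(\widehat T^*)-\widetilde u_0(T),&\text{if }\widetilde u_0(T-1)\le\widetilde u_1(T)\le\widetilde u_0(T+1),\\[2pt] \widetilde u_1(T)-\widetilde u_0(T),&\text{otherwise.}\end{cases}\tag{3}$$
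We set $\widehat\Delta=0$ if a required expression is undefined.

The thresholds can be chosen from the data by Lepski's method [15]. Put $\zeta(s)=(e^s/n)^{1/2}$. Let $\mathcal L$ be the set of integers $l\ge\log\log n$ with $\zeta(l)\le(\log n)^{-4}$. Write $\widehat T^*_l$ and $\widetilde u_{j,l}$ for the estimators with $t=l$ and $r=l$, respectively.

* Take for $t$ the smallest $l\in\mathcal L$ such that $|\widehat T^*_l-\widehat T^*_{l'}|\le\zeta(l')\log^2n$ for all $l'\ge l$ in $\mathcal L$.
* Take for $r$ the smallest $l\in\mathcal L$ such that, for all $l'\ge l$ in $\mathcal L$, both $j$ and all $|s-T|\le3$,
$$|\widetilde u_{j,l}(s)-\widetilde u_{j,l'}(s)|+|\widetilde u'_{j,l}(s)-\widetilde u'_{j,l'}(s)|\le\widetilde u'_{j,l'}(T)\,\zeta(l')\log^2n.$$

An undefined comparison counts as failed. This rule uses none of $\beta,\rho,K,M,c$. With either choice of thresholds, $\widehat\Delta$ is exactly invariant under a common shift and equivariant under a common rescaling.

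### 4.2 Asymptotic Properties of the Extremal QTE Estimator

Throughout this subsection, $0<\rho\le\beta$ and $n^{-K}\le\tau_n\le K/n$. We measure errors in the unit
$$N=\max\{u_0'(T),u_1'(T)\}.$$
For a fixed law, $u_j'(T)\sim\gamma_jq_j(1-\tau_n)$. So $N$ is a location-invariant version of the normalization in [7, 20]. For any estimator $\check\Delta$, define
$$\delta(P)=\frac{|\Delta|}{N},\qquad \mathcal R(\check\Delta,P)=\mathbb E_P\min\Big\{1,\frac{|\check\Delta-\Delta|}{N}\Big\},$$
$$R(\check\Delta,\delta)=\sup\{\mathcal R(\check\Delta,P):P\in\mathcal P(\beta,\rho),\ \delta(P)\le\delta\}.$$
The following statements hold for all sufficiently large $n$.

**Theorem 3.** With $k=\varepsilon_\beta^{-2}$ and $k_0=\varepsilon_\rho^{-2}$, every $P\in\mathcal P(\beta,\rho)$ satisfies
$$\mathcal R(\widehat\Delta,P)\le C\{\varepsilon_\beta+\delta(P)\,\varepsilon_\rho\}\log n.$$
With the data-driven thresholds, the same bound holds with $\log^2n$ in place of $\log n$.

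The slow marginal rate thus multiplies the effect rather than the quantiles. Both terms are necessary.

**Theorem 4.** For every estimator $\check\Delta$ and every $\delta\in[\varepsilon_\beta\log n,1]$,
$$R(\check\Delta,\delta)\ge C^{-1}(\varepsilon_\beta+\delta\varepsilon_\rho)\log n.$$
Under the same loss, every estimator of $q_0(1-\tau_n)$ or $q_1(1-\tau_n)$ has worst-case risk at least $C^{-1}\varepsilon_\rho\log n$, even over laws with $\Delta=0$.

One might hope to reach these rates with a separable estimator, by arranging for the biases of the two arms to cancel. The next theorem rules this out. It allows each $\widehat Q_j$ to be any measurable real function of $(X_i,D_i)_{i\le n}$ and the outcomes of arm $j$.

**Theorem 5.** Let $\check\Delta=\widehat Q_1-\widehat Q_0$ be separable.

(i) For every $\delta\in[\varepsilon_\beta\log n,1]$,
$$R(\check\Delta,\delta)\ge C^{-1}\delta^{1/(1+2\rho)}\varepsilon_\rho\log n.$$

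(ii) If $R(\check\Delta,1)\le A\varepsilon_\rho\log n$ with $1\le A\le(\varepsilon_\rho\log^2n)^{-1}$, then
$$R(\check\Delta,0)\ge C^{-1}A^{-1/(2\rho)}\varepsilon_\rho\log n.$$

Suppose that $\beta>\rho$ and take $\delta=\varepsilon_\beta/\varepsilon_\rho$. By (i), every separable estimator misses the minimax rate by at least the polynomial factor $(\varepsilon_\rho/\varepsilon_\beta)^{2\rho/(1+2\rho)}$, even if it is told $\delta$. By (ii), a separable estimator that is rate optimal over the whole class keeps the slow rate $\varepsilon_\rho\log n$ when the effect is zero. Estimator (3) is also rate optimal over the whole class, and its rate at zero effect is $\varepsilon_\beta\log n$.

## 5 Conclusion

An extremal QTE splits into a contrast, which is invariant under all common increasing transformations, and a conversion into outcome units. Ranks estimate the contrast optimally, and marginal extrapolation is needed only for the conversion. Combining the two attains the minimax rate across effect sizes, which no separable estimator does when $\beta>\rho$.

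The gain in rate requires $\beta>\rho$ and an effect that is small relative to the quantiles. The bands of Section 3 require $\beta$ and $M$ to be specified. We have not determined whether the extra logarithm for data-driven thresholds can be reduced, and we have not studied finite-sample performance.

## A Proofs

### A.1 Weighted Tail Counts

Let $W_{ij}=\mathbf 1\{D_i=j\}/\pi_j(X_i)$. By Assumption 1, $W_{ij}\le1/c$, and for $f\ge0$,
$$\mathbb E\{W_{ij}f(Y_i)\}=\mathbb Ef(Y(j)),\qquad \mathbb E\{W_{ij}^2f(Y_i)\}=\mathbb E\{f(Y(j))/\pi_j(X)\}.\tag{A.1}$$
Define
$$G_j(s)=\frac1n\sum_iW_{ij}\mathbf 1\{\Lambda_j(Y_i)>s\},\qquad \xi_j(s)=e^sG_j(s)-1,\qquad V_j(s)=\Lambda_j(\widehat u_j(s)).$$
Let $\widehat G_j$ be $G_j$ with estimated weights. On $\Omega_n$ we have $e^{-\eta_n}G_j\le\widehat G_j\le e^{\eta_n}G_j$.

The variable $\Lambda_j(Y(j))$ is standard exponential. Hence $\xi_j(s)$ has mean zero and variance at most $\zeta(s)^2/c$, where $\zeta(s)=(e^s/n)^{1/2}$.

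Almost surely, no outcome of arm $j$ lies in an interval on which $S_j$ is constant. Therefore $\widehat S_j=\widehat G_j\circ\Lambda_j$ and $V_j(s)=\inf\{x\ge0:\widehat G_j(x)\le e^{-s}\}$. When $V_j(s)\ge K$ and $V_0(s)\ge K$, respectively,
$$\widehat u_j(s)=u_j(V_j(s)),\qquad \widehat\psi(s)=-\log\widehat G_1(\psi(V_0(s))).\tag{A.2}$$

**Lemma A.1.** Let $s=s_n\ge3$ and $\eta_n\le1$.

(i) For $0<x\le1$, each of the events
$$\Omega_n\cap\{|\log\widehat G_j(s)+s|>x+\eta_n\},\qquad \Omega_n\cap\{|V_j(s)-s|>x+\eta_n\}$$
has probability at most $4\exp\{-x^2/(C\zeta(s)^2)\}$.

(ii) Along any sequence of laws, suppose that $\nu_n\to0$, $\zeta(s)=O(\nu_n)$ and $\eta_n=o(\nu_n)$. Then for every random $d=O_p(\nu_n)$,
$$\log\widehat G_j(s+d)=-s-d+\xi_j(s)+o_p(\nu_n),\qquad V_j(s)=s+\xi_j(s)+o_p(\nu_n).$$
Moreover, $G_j(s+d)-G_j(s)=o_p(e^{-s})$.

*Proof.* (i) Bernstein's inequality gives $\mathbb P\{|\xi_j(s)|\ge x/2\}\le2\exp\{-x^2/(C\zeta(s)^2)\}$, which proves the first bound. Apply this at $s\pm(x+\eta_n)$ and use the monotonicity of $\widehat G_j$ to get the second.

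(ii) For fixed $x$, the variable $e^s\{G_j(s+x\nu_n)-G_j(s)\}/\nu_n$ has mean $-x+o(1)$ and variance $O(\nu_n)$. It is monotone in $x$, so it converges in probability to $-x$ uniformly on compact sets. This proves the last claim. Since $\xi_j(s)=O_p(\nu_n)$, taking logarithms gives the first expansion. Evaluating it at $d=\xi_j(s)\pm\epsilon\nu_n$, for arbitrary $\epsilon>0$, gives the second. ∎

### A.2 Proof of Theorem 1

It suffices to consider an arbitrary sequence $P_n\in\mathcal H(\beta)$. After passing to a subsequence, $ne^{-\psi(t)}$ either stays bounded or tends to infinity. Note that $\psi'-\theta\to0$ uniformly on $[t-1,\infty)$.

In the first case, $V_0(t+m)\ge t$ with probability tending to one, and $n\widehat G_1(\psi(t))=O_p(1)$. By (A.2), the confidence limits are then infinite with probability tending to one.

In the second case, put $\nu_n=\zeta(t)+\zeta(\psi(t))$. Then $\nu_n\to0$, and $\eta_n=o(\nu_n)$ because $\zeta(t)=k^{-1/2}\asymp\varepsilon_\beta$. Apply Lemma A.1(ii) to $V_0(t_l)$, and then to $\widehat G_1$ with $d=\psi(V_0(t_l))-\psi(t_l)$. This gives
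$$\widehat\psi(t_l)=\psi(t_l)+\theta\xi_0(t_l)-\xi_1(\psi(t_l))+o_p(\nu_n).$$
The events $\{\Lambda_0(Y_i)>t_l\}$ and $\{\Lambda_1(Y_i)>\psi(t_l)\}$ coincide. Since $\sum_lw_l=0$,
$$\widehat\theta-\theta=B_n+\frac1n\sum_iR_i+o_p(\nu_n),\tag{A.3}$$
where
$$B_n=\sum_{l\ge1}p_lm\int_{t_{l-1}}^{t_l}(\psi'-\theta),\qquad R_i=\sum_lw_l\mathbf 1\{\Lambda_0(Y_i)>t_l\}\{\theta W_{i0}e^{t_l}-W_{i1}e^{\psi(t_l)}\}.$$
Here $|B_n|\le B$ and $\mathbb ER_i=0$.

Put $\sigma^2=\mathbb ER_1^2/n$. By (A.1), $\sigma\le C\nu_n$. On $\{t_0<\Lambda_0(Y_1)\le t_1\}$ only the term $l=0$ is present, and $w_0\ne0$. Since $W_{10}W_{11}=0$, this event alone gives $\sigma\ge\nu_n/C$. Also $|R_i|/n\le C\nu_n^2=o(\sigma)$. Lindeberg's theorem and Chebyshev's inequality now give
$$Z_n:=\frac{\sum_iR_i}{n\sigma}\xrightarrow{d}\mathcal N(0,1),\qquad \frac{\sum_iR_i^2}{n^2\sigma^2}\xrightarrow{p}1.$$

Compare $\widehat R_i$ with $R_i$. The estimated weights, $\widehat\theta$ and $e^{\widehat\psi(t_l)}$ equal their population versions times $1+o_p(1)$, uniformly in $i$. By the last claim of Lemma A.1(ii), the indicators differ for $o_p(ne^{-t})$ controls and $o_p(ne^{-\psi(t)})$ treated units. Hence $n^{-2}\sum_i(\widehat R_i-R_i)^2=o_p(\nu_n^2)$, and $\widehat\sigma/\sigma\xrightarrow{p}1$.

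Finally, $|\psi(s)-\psi(t)-\theta(s-t)|\le Me^{-\beta t}/\beta=O(\nu_n)$ for all $s\ge t$, and $\widehat\psi(t)-\psi(t)=O_p(\nu_n)$. For $s\ge\log(n/K)$ we have $s-t\ge\log(k/K)\to\infty$. Thus, uniformly in these $s$,
$$\frac{\widetilde\psi(s)-\psi(s)}{s-t}=B_n+\sigma\{Z_n+o_p(1)\}.\tag{A.4}$$
Both coverage statements follow. The statement about the test follows from (1). ∎

### A.3 Proof of Theorem 2

Put $v=v_0+e^{-a}v_1$ and
$$I=\int_0^\infty(1-e^{-\beta s})^2e^{-s}\,ds=\frac{2\beta^2}{(1+\beta)(1+2\beta)}.$$
The choice of $k$ gives $2Me^{-\beta t}=b$ and $\mu^2=kb^2I/v$.

**Proof of (i).** Here $ne^{-\psi(t+m)}\asymp k$, so the confidence limits are finite with probability tending to one. By (A.4), the power is at least $\Phi\{(b-2B)/\sigma-z_{1-\alpha}\}+o(1)$. By (A.1) and summation by parts,
$$k\sigma^2\to v\sum_{l,l'}w_lw_{l'}e^{\min(l,l')/m}=v\sum_{l\ge1}(mp_l)^2\big(e^{l/m}-e^{(l-1)/m}\big).$$
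Let $p(s)=(1+1/\beta)e^{-s}(1-e^{-\beta s})$, a probability density on $(0,\infty)$. As $m\to\infty$, the last sum tends to $\int p^2e^s\,ds=2(1+\beta)/(1+2\beta)$. Likewise,
$$\frac{2B}{b}=\sum_lp_le^{-\beta(l-1)/m}\to\int pe^{-\beta s}\,ds=\frac1{1+2\beta}.$$
So the iterated limit of $(b-2B)^2/\sigma^2$ is $kb^2I/v=\mu^2$.

**Proof of (ii).** For $\lambda>0$, define the convex $C^1$ function $g_\lambda(x)=\int_0^{x_+}(1-e^{-\lambda y})\,dy$. For all real $x$,
$$0\le1-g_\lambda'(x)\le e^{-\lambda x},\qquad 0\le g_\lambda(x)-x+1/\lambda\le e^{-\lambda x}/\lambda.\tag{A.5}$$
In this proof, $g=g_\beta$.

*Step 1: The marginal laws.* Put $\ell(z)=t-a+\theta_*(z-t)$ and
$$\psi_-(z)=\ell(z)+\tfrac b2g(z-t),\qquad \psi_+(z)=\ell(z)-\tfrac b2g(z-t),$$
where $\theta_*=1+a/L-bg(L)/(2L)\to1$. Then $\psi_-(T)=T$ and $T-\psi_+(T)=bg(L)\sim bL$.

By (A.5), both functions satisfy the derivative bound in Definition 2. Moreover, $\ell(K)=K-a(T-K)/L+o(1)$ and $T/L\le1+1/(2\beta)+o(1)$. The condition on $a$ therefore gives $0<\ell(K)<2K$ for large $n$.

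Let $\omega_0=v_0/v$ and $\omega_1=\omega_0-1$. Give $\log Y(j)$ the cumulative hazard $H_j^\pm$, where
$$H_0^-(z)=z_+,\qquad H_0^+(z)=z_++\omega_0bg(z-t),$$
$$H_1^\pm(z)=\begin{cases}\max\{\ell(z),0\},&z\le t,\\ \psi_\pm(H_0^\pm(z)),&z>t.\end{cases}$$
These pairs satisfy Definition 2 with $\psi=\psi_\pm$.

On its support, each $H=H_j^\pm$ is an affine function with slope $1+o(1)$ and bounded intercept, plus a remainder. The remainder and its derivative are $O(te^{-\beta\max(z,t)})$. Since $\log u_j'(s)=z-\log H'(z)$ at $s=H(z)$, Definition 1 holds eventually for every $\rho<\beta$.

The densities $f_j^\pm=(H_j^\pm)'e^{-H_j^\pm}$ agree on $z\le t$. Direct differentiation gives, for $s>0$,
$$\frac1b\log\frac{f_j^+}{f_j^-}(t+s)\to\omega_j(g'-g)(s),\qquad \Big|\log\frac{f_j^+}{f_j^-}(t+s)\Big|\le Cb(1+s).$$

*Step 2: The conditional laws.* Put $\chi_j(t+s)=b\,\omega_j(g'-g)(s)\mathbf 1\{s\le b^{-1/2}\}$, so that $\sup|\chi_j|\to0$. On $z>t$, let the conditional density of $\log Y(j)$ given $X=x$ be
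$$\kappa_j(x)f_j^-(z)\quad\text{under }P_n^-,$$
$$\kappa_j(x)f_j^+(z)\Big[1+\chi_j(z)\Big\{\frac1{v_j\pi_j(x)}-1\Big\}\Big]\quad\text{under }P_n^+.$$
On $z\le t$, take $f_j^\pm(z)$ times the function of $x$ that makes the total mass one. These functions are $1+O(e^{-t})$, have mean one, and differ between the two hypotheses by $O(be^{-t})$. Let $Y(0),Y(1),D$ be independent given $X$.

Integrating over $x$ returns $f_j^\pm$, because $\mathbb E\kappa_j=1$ and $\mathbb E(\kappa_j/\pi_j)=v_j$. Both sequences have type $(a,v_0,v_1)$.

*Step 3: The likelihood ratio.* For one observation, put $\Gamma=2\{(dP_n^+/dP_n^-)^{1/2}-1\}$. Expectations are taken under $P_n^-$. The region $\log Y\le t$ contributes $O(nb^2e^{-2t})=o(1)$ to $n\mathbb E\Gamma^2$. At $D=j$, $X=x$ and $\log Y=t+s$ with $s>0$,
$$\frac\Gamma b\to\frac{\omega_j(g'-g)(s)}{v_j\pi_j(x)},\qquad |\Gamma|\le Cb(1+s)e^{Cbs}.$$
Also $e^tf_0^-(t+s)=e^{-s}$ and $e^tf_1^-(t+s)\to e^{a-s}$, and both are at most $Ce^{-s/2}$. Integration by parts gives $\int_0^\infty(g'-g)^2e^{-s}ds=\int_0^\infty g'^2e^{-s}ds=I$. By dominated convergence,
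$$n\mathbb E\Gamma^2\to kb^2I\Big(\frac{\omega_0^2}{v_0}+\frac{e^a\omega_1^2}{v_1}\Big)=\mu^2,\qquad n\mathbb E|\Gamma|^3\to0.$$
The two laws are equivalent, so $\mathbb E\Gamma=-\mathbb E\Gamma^2/4$. The log-likelihood ratio of the sample is therefore
$$\sum_i\Gamma_i-\tfrac14\sum_i\Gamma_i^2+o_p(1)\xrightarrow{d}\mathcal N(-\mu^2/2,\mu^2).$$
By Le Cam's third lemma [18, Example 6.7], its limit under $P_n^+$ is $\mathcal N(\mu^2/2,\mu^2)$. The Neyman–Pearson lemma gives the bound. ∎

### A.4 Proof of Proposition 1

The increasing diffeomorphisms under which $\widehat Q$ is equivariant form a group $\mathcal G$. It contains the flow $y\mapsto\phi(\phi^{-1}(y)+\epsilon)$, whose generator $f=\phi'\circ\phi^{-1}$ is continuous and positive. Conjugating by affine maps gives flows with generators $f(a+by)/b$, for $a\in\mathbb R$ and $b>0$.

Fix $x_1<\dots<x_p$. We claim that the vectors $(f(a+bx_i))_{i\le p}$ span $\mathbb R^p$. Otherwise $\sum_ic_if(a+bx_i)\equiv0$ for some nonzero $(c_i)$, and the same identity holds for every mollification $f_*$ of $f$. Differentiating $l$ times in $b$ and letting $b\downarrow0$ gives $f_*^{(l)}(a)\sum_ic_ix_i^l=0$.

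By the Vandermonde determinant, this sum is nonzero for some $l<p$. So every $f_*$, and hence $f$, is a polynomial of degree less than $p$. Since $\phi^{-1}$ is onto, $\int_0^\infty dy/f(y)=\infty$, and the degree is at most one. Positivity makes $f$ constant and $\phi$ affine, a contradiction.

Compose $p$ flows whose generators are linearly independent at $(x_i)$. The inverse function theorem shows that every $\mathcal G$-orbit in $\{x_1<\dots<x_p\}$ is open. This set is connected, so $\mathcal G$ acts transitively on it. If $\widehat Q(y)$ were not one of the $y_i$, some element of $\mathcal G$ would fix every $y_i$ and move $\widehat Q(y)$. That contradicts equivariance. ∎

### A.5 Proof of Theorem 3

Definition 2 gives $|\psi(s)-\theta s|\le C$ for $s\ge K$, so $T^*\asymp T\asymp\log n$. Since $u_1'(T)=u_0'(T^*)/\psi'(T^*)$, Definition 1 yields
$$N\asymp u_0'(\max\{T,T^*\}),\qquad |\Delta|\asymp N\min\{1,|T^*-T|\}.\tag{A.6}$$
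Below, $c_1>0$ is a sufficiently small constant.

**Step 1: The marginal extrapolation.** Put
$$x=e^{-\rho r}+\max_{j\in\{0,1\},\ l\in\{0,1,2\}}|V_j(r+l)-r-l|,$$
and suppose that $x\log n\le c_1$. By (A.2) and Definition 1, for $l=0,1$,
$$\widehat u_j(r+l+1)-\widehat u_j(r+l)=e^{A_j+\gamma_j(r+l)}\,\frac{e^{\gamma_j}-1}{\gamma_j}\,\{1+O(x)\}.$$
Hence $\widehat\gamma_j=\gamma_j+O(x)$, and $\widetilde u_j'/u_j'=1+O(x\log n)$ on $[r,T+3]$. Also $|\widehat u_j(r)-u_j(r)|\le Cxu_j'(r)$ and $\int_r^{T+3}u_j'\le Cu_j'(T)$. Therefore
$$|\widetilde u_j(s)-u_j(s)|+|\widetilde u_j'(s)-u_j'(s)|\le Cu_j'(T)\,x\log n,\qquad |s-T|\le3.\tag{A.7}$$

**Step 2: The rank extrapolation.** If $|T^*-T|>2$, put $y=0$. Otherwise put
$$y=e^{-\beta t}+\max_{l\in\{0,1\}}|\widehat\psi(t+l)-\psi(t+l)|.$$
In the latter case $|\theta-1|\le C/T$, so $|\psi(s)-s|\le C$ and $\zeta(\psi(s))\asymp\zeta(s)$ on $[K,T]$.

If $|V_0(s)-s|\le d$, then by (A.2) the value $\widehat\psi(s)$ lies between the two values $-\log\widehat G_1(\psi(s\pm d))$. Lemma A.1(i) thus gives, for $\log\log n\le s\le T-2$ and $0<z\le1$,
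$$\mathbb P\big[\Omega_n\cap\{|\widehat\psi(s)-\psi(s)|>C(z+\eta_n)\}\big]\le C\exp\{-z^2/(C\zeta(s)^2)\}.\tag{A.8}$$
Suppose that $y\log n\le c_1$. Then $\widehat\theta=\theta+O(y)$ and $\widetilde\psi(T^*)=T+O(y\log n)$. So, when $|T^*-T|\le2$,
$$|\widehat T^*-T^*|\le Cy\log n\le1.\tag{A.9}$$

**Step 3: The two cases in (3).** Suppose that $(x+y)\log n\le c_1$. If $|T^*-T|\le1/2$ or $|T^*-T|\ge2$, then $u_1(T)=u_0(T^*)$ is at distance at least $N/C$ from both $u_0(T-1)$ and $u_0(T+1)$. By (A.7), the condition in (3) then agrees with its population version.

The first case of (3) therefore implies $|T^*-T|<2$. By (1), (A.6), (A.7) and (A.9),
$$|\widehat\Delta-\Delta|\le\Big|\int_{T^*}^{\widehat T^*}\widetilde u_0'\Big|+\Big|\int_T^{T^*}(\widetilde u_0'-u_0')\Big|\le C(yN+x|\Delta|)\log n.$$
The second case implies $|T^*-T|>1/2$, so $N\le C|\Delta|$. Then (A.7) gives $|\widehat\Delta-\Delta|\le Cx|\Delta|\log n$. In both cases,
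$$|\widehat\Delta-\Delta|/N\le C\{y+\delta(P)x\}\log n.\tag{A.10}$$
This step uses the estimators only through (A.7) and (A.9).

**Step 4: Deterministic thresholds.** Here $e^{-\rho r}=\zeta(r)=\varepsilon_\rho$ and $e^{-\beta t}=\zeta(t)=\varepsilon_\beta$. Let $\mathcal E=\Omega_n\cap\{(x+y)\log n\le c_1\}$. Lemma A.1(i) and (A.8) give
$$\mathbb E(x\mathbf 1_{\mathcal E})\le C\varepsilon_\rho,\qquad \mathbb E(y\mathbf 1_{\mathcal E})\le C\varepsilon_\beta,\qquad \mathbb P(\mathcal E^c)\le2n^{-1/2}.$$
The loss is at most one, so (A.10) proves the first claim.

**Step 5: Data-driven thresholds.** Let $r^\circ$ and $t^\circ$ be the levels of Step 4, rounded up. Both lie in $\mathcal L$ for large $n$. Write $x_l$ and $y_l$ for $x$ and $y$ at level $l$. By a union bound, with probability at least $1-2n^{-1/2}$, all $l\in\mathcal L$ satisfy
$$x_l\le C\zeta(l)\sqrt{\log n}\ \ \text{if }l\ge r^\circ,\qquad y_l\le C\zeta(l)\sqrt{\log n}\ \ \text{if }l\ge t^\circ.$$
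At these levels, the relative errors in (A.7) and the errors in (A.9) are $O(\zeta(l)\log^{3/2}n)=o(1)$. Thus $r^\circ$ passes its comparisons, and so does $t^\circ$ when $|T^*-T|\le2$.

The selected levels are then at most $r^\circ$ and $t^\circ$, respectively. Their comparisons with $l'=r^\circ$ and $l'=t^\circ$ show that the selected estimators satisfy (A.7) and (A.9) with $x=\varepsilon_\rho\log n$ and $y=\varepsilon_\beta\log n$. Step 3 proves the second claim. ∎

### A.6 Proof of Theorem 4

We first construct a family of laws that is also used for Theorem 5. Let $\lambda\in\{\rho,\beta\}$ and $c_2\varepsilon_\lambda\le\bar b\le1/T$, where $c_2\in(0,1]$ is fixed. Define $r_0$ by
$$\bar b\,e^{\lambda r_0}=\min\{M,\lambda/(1+\lambda)\}.$$
For $a\in[0,1]$ and $b\in[0,\bar b]$, let $F_{a,b}$ be the law of $\phi_b(E+a)$, where $E$ is standard exponential and
$$\phi_b(x)=\exp\{x+bg_\lambda(x-r_0)\}.$$
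Its $(1-\tau_n)$-quantile is $q(a,b)=\phi_b(T+a)$. We take the potential outcomes independent of $(X,D)$, and list pairs of laws in the order (treated, control).

**Lemma A.2.** For large $n$, the following hold with $C$ independent of $c_2$ and $\bar b$.

(i) If $0\le a'-a\le\delta$, the pair $(F_{a',b},F_{a,b})$ lies in $\mathcal P(\beta,\rho)$ and has $\delta(P)\le\delta$. If $\lambda=\beta$, the pair $(F_{0,0},F_{0,b})$ lies in $\mathcal P(\beta,\rho)$ and has $\delta(P)\le bT$. In both cases $N\le Ce^T$.

(ii) The total variation distance between $F_{a,b}^{\otimes n}$ and $F_{a,b'}^{\otimes n}$ is at most
$$C(\bar b/\varepsilon_\lambda)^{1+1/(2\lambda)}\,|b-b'|/\bar b.$$

(iii) The function $a\mapsto q(a,\bar b)-q(a,0)$ and its derivative are both at least $C^{-1}e^T\bar b\log n$ on $[0,1]$.

*Proof.* Write $g=g_\lambda$, and note that $r_0\to\infty$.

(i) The quantile function $u(s)=\phi_b(s+a)$ satisfies
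$$\log u'(s)=s+a+bg(s+a-r_0)+\log\{1+bg'(s+a-r_0)\}.$$
By (A.5), this differs from an affine function of slope $1+b$ by at most $\bar b(1+1/\lambda)e^{-\lambda(s-r_0)}\le e^{-\rho s}$. So Definition 1 holds. Since $\bar bT\le1$, the same formula gives $N\le Ce^T$.

For the first pair, $\psi(s)=s-(a'-a)$. For the second, $\psi(s)=s+bg(s-r_0)$, and (A.5) gives Definition 2. In both cases the convexity of $\phi_b$ gives the stated bound on $\delta(P)$.

(ii) At $z=x+bg(x-r_0)$, the density of the logarithm of the outcome is $e^{a-x}/(1+bg')$. Here and below, $g$ and its derivatives are evaluated at $x-r_0$. The density does not depend on $b$ for $z\le r_0$. For $z>r_0$ it is smooth in $b$, with score
$$\frac{g-g'}{1+bg'}+\frac{b\,g\,g''}{(1+bg')^2}.$$
The score is bounded in absolute value by $C(1+x-r_0)$. So the Fisher information is at most $Ce^{-r_0}\le C\bar b^{1/\lambda}$. The squared Hellinger distance between the product laws is therefore at most $Cn\bar b^{1/\lambda}(b-b')^2$. Now use $n=\varepsilon_\lambda^{-2-1/\lambda}$.

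(iii) For $x\ge T$, both $\phi_{\bar b}(x)-e^x$ and $\phi_{\bar b}'(x)-e^x$ are at least $e^T\bar b\,g(T-r_0)$. The lower bound on $\bar b$ gives $T-r_0\ge\{2\lambda/(1+2\lambda)-o(1)\}\log n$. ∎

Put $d(x)=\min\{1,e^{-T}|x|\}$. This function is subadditive, and on the family above the loss is at least $C^{-1}d(\check\Delta-\Delta)$. Let $P,P'$ be laws of the data at total variation distance at most $1/2$. Integrating the triangle inequality against $\min(dP,dP')$ shows that, for every statistic $Z$ and all numbers $z,z'$,
$$d(z-z')\le2\,\mathbb E_Pd(Z-z)+2\,\mathbb E_{P'}d(Z-z').\tag{A.11}$$

Take $\bar b=c_2\varepsilon_\lambda$, with $c_2\le1/K$ so small that the bound in Lemma A.2(ii) is at most $1/4$. Changing $b$ in one or both arms then moves the law of the sample by at most $1/2$ in total variation. Apply (A.11) and Lemma A.2(iii) three times.

* With $\lambda=\beta$, compare $(F_{0,0},F_{0,0})$ and $(F_{0,0},F_{0,\bar b})$. Since $\bar bT\le\varepsilon_\beta\log n\le\delta$, this gives $R(\check\Delta,\delta)\ge C^{-1}\varepsilon_\beta\log n$.
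* With $\lambda=\rho$, compare $(F_{\delta,0},F_{0,0})$ and $(F_{\delta,\bar b},F_{0,\bar b})$. This gives $R(\check\Delta,\delta)\ge C^{-1}\delta\varepsilon_\rho\log n$.
* With $\lambda=\rho$, compare $(F_{0,0},F_{0,0})$ and $(F_{0,\bar b},F_{0,\bar b})$. This gives the bound for the individual quantiles. ∎

### A.7 Proof of Theorem 5

Use the family of Section A.6 with $\lambda=\rho$ and $\varepsilon_\rho\le\bar b\le1/T$. Write $R(\delta)=R(\check\Delta,\delta)$. We show that a separable estimator assigns a centre to each marginal law. We then follow these centres around the boundary of the rectangle $[0,1]\times[0,\bar b]$.

**Step 1: The centres.** Condition on $(X_i,D_i)_{i\le n}$. For parameters $\vartheta=(a,b)$ and $\vartheta'$, let $\mathsf r(\vartheta',\vartheta)$ be the conditional expectation of $d(\check\Delta-\Delta)$ under $(F_{\vartheta'},F_\vartheta)$. Conditionally, $\widehat Q_1$ and $\widehat Q_0$ are independent, and the law of each depends only on the parameter of its own arm.

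Under $(F_\vartheta,F_\vartheta)$ we have $\Delta=0$. By Fubini's theorem, some value $\mathsf m(\vartheta)$ of $\widehat Q_1$ satisfies the first inequality below. The second then follows from subadditivity:
$$\mathbb E_\vartheta\,d(\widehat Q_0-\mathsf m(\vartheta))\le\mathsf r(\vartheta,\vartheta),\qquad \mathbb E_\vartheta\,d(\widehat Q_1-\mathsf m(\vartheta))\le2\mathsf r(\vartheta,\vartheta).$$

**Step 2: Changing $a$.** Subadditivity also gives
$$d\big(\mathsf m(\vartheta')-\mathsf m(\vartheta)-q(\vartheta')+q(\vartheta)\big)\le\mathsf r(\vartheta',\vartheta)+2\mathsf r(\vartheta',\vartheta')+\mathsf r(\vartheta,\vartheta).\tag{A.12}$$
Divide each of the sides $b=0$ and $b=\bar b$ into $\lceil1/\delta\rceil$ equal steps. By Lemma A.2(i), at each step the right side of (A.12) has unconditional expectation at most $CR(\delta)$.

**Step 3: Changing $b$.** By Lemma A.2(ii), each of the sides $a=0$ and $a=1$ can be divided into at most $C(\bar b/\varepsilon_\rho)^{1+1/(2\rho)}$ steps, each of total variation at most $1/2$. For such a step, (A.11) applied to $\widehat Q_0$ gives
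$$d\big(\mathsf m(\vartheta')-\mathsf m(\vartheta)\big)\le2\mathsf r(\vartheta,\vartheta)+2\mathsf r(\vartheta',\vartheta').\tag{A.13}$$
The right side has unconditional expectation at most $CR(0)$.

**Step 4: Closing the loop.** The increments of $\mathsf m$ around the rectangle sum to zero. Hence the sum of the right sides of (A.12) and (A.13) over all steps is at least
$$d\big(q(1,\bar b)-q(0,\bar b)-q(1,0)+q(0,0)\big).$$
By Lemma A.2(iii) and $\bar bT\le1$, this is at least $C^{-1}\bar b\log n$. The resulting inequality no longer involves $\mathsf m$, and it holds for every value of $(X_i,D_i)_{i\le n}$. Taking expectations gives, for a constant $C_1\ge1$,
$$\bar b\log n\le C_1\Big\{\frac{R(\delta)}\delta+\Big(\frac{\bar b}{\varepsilon_\rho}\Big)^{1+1/(2\rho)}R(0)\Big\}.\tag{A.14}$$

For (i), take $\bar b=\varepsilon_\rho\delta^{-2\rho/(1+2\rho)}=(n\delta^2)^{-\rho/(1+2\rho)}$. This is at most $1/T$ for large $n$, because $n\delta^2\ge n^{1/(1+2\beta)}$. Since $R(0)\le R(\delta)$, inequality (A.14) gives
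$$R(\delta)\ge\frac{\delta\bar b\log n}{2C_1}=\frac{\delta^{1/(1+2\rho)}\varepsilon_\rho\log n}{2C_1}.$$

For (ii), take $\delta=1$ and $\bar b=2C_1A\varepsilon_\rho$, which is again at most $1/T$ for large $n$. The term $C_1R(1)$ is at most half the left side of (A.14). Therefore
$$R(0)\ge(2C_1A)^{-1-1/(2\rho)}A\,\varepsilon_\rho\log n,$$
which is the claim. ∎
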